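# A Short Proof of a Corrected Convergence Bound for Client-Edge-Cloud Federated Learning With Adaptive Aggregation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Client-edge-cloud Federated Learning (CEC-FL) averages models on two tiers, and adaptive methods such as FedAda let the aggregation frequencies vary across nodes and rounds. The guarantee for FedAda is a bound of Luo et al. on the mean square gradient. This paper shows that the bound is false as printed and gives a short proof of a corrected one. The corrected theorem keeps the original smoothness and noise assumptions. It requires $L\eta pq\le1/4$, where $L$ is the smoothness constant, $\eta$ is the learning rate, and $p,q$ bound the two frequencies. It allows unequal frequencies and weights chosen adaptively before each global round, and it contains an explicit term for unequal client losses. The proof controls the drift on both tiers with one scalar inequality. For identical losses, uniform group sizes, weights and frequencies, and a smaller explicit learning rate, it recovers the printed inequality with its original constants. One-dimensional examples show why the corrections are needed.**

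***Index Terms*—Aggregation frequency, client-edge-cloud, convergence analysis, counterexample, federated learning.**

## I. Introduction

Federated Learning (FL) [1] trains a shared model by alternating stochastic gradient descent (SGD) on clients with averaging on a server. Client-edge-cloud FL (CEC-FL) [2] adds a middle tier, in which edge servers average their own clients several times before the cloud averages the edges. Training then depends on two frequencies: the number of SGD steps per edge aggregation and the number of edge aggregations per cloud aggregation.

FedAda, proposed by Luo et al. [3], adapts both frequencies to each node in each round. Its control rule is derived from a convergence bound [3, Theorem 1]. That bound rests on three lemmas involving fourfold sums, and its proof is deferred to an external document.

Our aim is a simpler proof. However, **the theorem is false as printed**, so it has no proof at its printed strength. It fails already for one client with exact gradients. We therefore prove a corrected theorem for the same training process under the same three assumptions. The contributions are as follows:

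- We prove a convergence bound for $L\eta pq\le1/4$ that allows unequal groups, weights, frequencies and client losses (Theorem 1). The proof is self-contained. It uses no virtual averaged models, no recursion over local steps, and no separate drift estimates for the two tiers.
- For identical losses and a uniform configuration, we obtain the printed inequality itself after replacing its learning rate condition by a stronger one (Theorem 2).
- We exhibit four separate failures of the printed theorem (Propositions 1–4). For identical losses, a uniform configuration, $pq\ge2$ and $L\eta pq\le1/17$, the same examples show that each term of the corrected bound is sharp up to an absolute constant over long runs.

Section II reviews earlier work. Section III describes the system, and Section IV states the printed claim. Section V proves the corrected bound, Section VI gives the counterexamples, and Section VII concludes.

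## II. Related Work

Our ingredients come from the analysis of single-tier FL. Stich [4] studies local SGD through a virtual average of the client models. Karimireddy et al. [5] instead measure drift from the model at the start of the round, as we do. They also show with quadratics that unequal losses bias federated averaging, which is the idea behind Proposition 3. Wang et al. [6] write a local update as a linear combination of stochastic gradients and express their bound through the $\ell_1$ and $\ell_2$ norms of the coefficients. The effective number of steps and the bias caused by unequal step counts are due to them. Absorbing a drift term into the left side of its own bound is also a standard device. Tyurin and Sivtsov [7] give a compact unified proof by recording which gradients form each iterate, but their methods share one loss and add updates instead of averaging models.

Two-tier training is analyzed in [2], [8], [9], [10], [11], and deeper hierarchies in [10], [12]. Two of these results are closest to ours. Wang et al. [10] bound the gradient at virtual averages for unequal losses when $L\eta pq<1/(2\sqrt6)$. Their proof couples a client-to-edge drift estimate with an edge-to-cloud one. Liu et al. [11] bound the gradient at the cloud models for identical losses and common, fixed frequencies. Without quantization, their drift term is $\frac12L^2\eta^2\sigma^2[p-1+p(q-1)M/N]$ for $N$ clients and $M$ edges.

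The order of our bound in the uniform case is therefore known. Moreover, [11] has a smaller drift constant, and both [10] and [11] use averages over groups where we use maxima. What we add is a shorter argument that also covers node-dependent and adaptive frequencies.

For lower bounds, Woodworth et al. [13] use a piecewise quadratic on which noise biases local SGD, and Glasgow et al. [14] determine the size of that bias. Proposition 4 applies their example to two tiers, with a direct proof.

## III. Overview of the CEC-FL System

### A. Learning Problem

There are $N$ clients and $M$ edge servers. Edge $i$ serves a group $\mathcal A_i$ of $N_i$ clients, and the groups partition the clients. Client $j$ has a differentiable loss $F_j:\mathbb R^d\to\mathbb R$. The objective is $f=\frac1N\sum_jF_j$, with finite minimum $f^*$. All nodes start from $\omega^0$, and $\Delta=f(\omega^0)-f^*$.

### B. Training Process

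We use the process of [3, (3)–(5)]. Global round $r$ has positive integer frequencies $p_j^r,q_i^r$ and nonnegative weights

$$a_i^r=\frac{\alpha_i^r}{M},\qquad b_j^r=\frac{\alpha_j^r}{N_i}\quad(j\in\mathcal A_i),\qquad \sum_ia_i^r=\sum_{j\in\mathcal A_i}b_j^r=1 .$$

These may depend on everything that happened before the round. Every edge begins the round with the cloud model $\omega^{r-1}$.

*Client update:* Client $j$ copies its edge's model and makes $p_j^r$ steps $y\leftarrow y-\eta\nabla F_j(y;\xi)$, each with a fresh sample $\xi$.

*Edge aggregation:* Edge $i$ averages the resulting models with weights $b_j^r$. This local round is performed $q_i^r$ times.

*Cloud aggregation:* The cloud averages the final edge models with weights $a_i^r$ to obtain $\omega^r$.

As in [3], $p,q,\alpha_1,\alpha_2$ denote the maxima of $p_j^r,q_i^r,\alpha_j^r,\alpha_i^r$, respectively. For a random schedule, they denote deterministic upper bounds. We call the configuration *uniform* if $N_i=N/M$, $p_j^r=p$, $q_i^r=q$ and $\alpha_i^r=\alpha_j^r=1$ throughout. Table I defines the remaining quantities.

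**TABLE I. Key Notations**

| Notation | Meaning | Uniform value |
|---|---|---|
| $n=\min_iN_i$ | smallest group size | $N/M$ |
| $\tau_r=\sum_ia_i^rq_i^r\sum_{j\in\mathcal A_i}b_j^rp_j^r$ | effective steps in round $r$, in $[1,pq]$ | $pq$ |
| $\rho=\alpha_1\alpha_2/(Mn)$ | bound on a client's weight at the cloud | $1/N$ |
| $V=p-1+\alpha_1pq/n$ | noise accumulation factor | $p-1+pqM/N$ |

### C. Basic Idea

Every model formed in a round equals the cloud model minus a nonnegative combination of stochastic gradients, with total coefficient at most $\eta pq$. Hence the largest gradient drift anywhere in the network is at most $L\eta pq$ times itself, plus explicit terms. Solving this one inequality turns the whole round into a single perturbed gradient step.

## IV. The Printed Bound: Problem Formulation

Let $\mathcal G_R=\frac1R\sum_{r=1}^R\mathbb E\|\nabla f(\omega^r)\|^2$. Under Assumptions 1–3 below, [3, Theorem 1] asserts that

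$$\mathcal G_R\le\frac{2\Delta}{\eta\alpha_1\alpha_2pqR}+\frac{L\eta\alpha_1\alpha_2}{N}\sigma^2+\frac{L^2\eta^2pq}{N}\sigma^2+\frac{L^2\eta^2p}{q}\sigma^2\tag{1}$$

whenever

$$L^2\eta^2\left[\frac{p^2(q-1)^2}{Nq}+\frac{(p-1)^2}{q}\right]+\frac{L\eta\alpha_1\alpha_2p}{N}\le1.\tag{2}$$

The expectation is omitted in [3], and inserting it only weakens the claim. One could also read the average as running over $r=0,\dots,R-1$. All our statements about $\mathcal G_R$ hold under both readings.

## V. Convergence Analysis

We use the three assumptions of [3] for every client $j$. The expectations in them are conditional on everything that precedes the draw of $\xi$.

**Assumption 1 (Smoothness):** $\|\nabla F_j(y)-\nabla F_j(y')\|\le L\|y-y'\|$ for all $y,y'$.

**Assumption 2 (Unbiasedness):** $\mathbb E\nabla F_j(y;\xi)=\nabla F_j(y)$.

**Assumption 3 (Bounded Variance):** $\mathbb E\|\nabla F_j(y;\xi)-\nabla F_j(y)\|^2\le\sigma^2$.

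Gradients grow at most linearly, so every iterate has a finite second moment.

Fix a round $r$, condition on the past, and drop the superscript $r$. Write $\mathbb E_r$ for the conditional expectation and $\|X\|_{\rm rms}=(\mathbb E_r\|X\|^2)^{1/2}$, which is a norm. Put $x=\omega^{r-1}$, $g=\nabla f(x)$ and $G=\|g\|$. Number all SGD steps of the round in an order of execution. Step $k$ is made by client $j(k)$ at the *query point* $y_k$, with stochastic gradient $g_k$.

To account for unequal losses, let $\zeta_j=\nabla F_j(x)-g$ and $\Theta_i=\sum_{j\in\mathcal A_i}b_jp_j\zeta_j$, and define

$$B_r=\frac1{\tau_r}\Big\|\sum_ia_iq_i\Theta_i\Big\|,\qquad D_r=(q-1)\max_i\|\Theta_i\|+(p-1)\max_j\|\zeta_j\|.$$

Both vanish when all $F_j=f$. Finally, set

$$u_r=L\eta\sigma\sqrt V+L\eta D_r+B_r.\tag{3}$$

Two lemmas lead to the theorem. The first only counts coefficients.

**Lemma 1:** Every query point, and also $\omega^r$, has the form $x-\eta\sum_kc_kg_k$. The coefficients $c_k\ge0$ are fixed before the round and satisfy $\sum c_k\le pq$ and $\sum c_k^2\le V$. In addition:

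- for a query point, $\|\sum c_k\zeta_{j(k)}\|\le D_r$;
- for $\omega^r$, $\sum c_k=\tau_r$, $\sum c_k^2\le\rho\tau_r$ and $\|\sum c_k\zeta_{j(k)}\|=\tau_rB_r$.

*Proof:* Consider a query point under edge $i$, reached after $s\le q-1$ completed local rounds and $t\le p-1$ further steps. Those $t$ steps have coefficient $1$. A step of client $j\in\mathcal A_i$ in a completed local round has coefficient $b_j\le\alpha_1/n$. All other steps have coefficient $0$. Each completed local round thus contributes at most $p$ to $\sum c_k$, at most $\alpha_1p/n$ to $\sum c_k^2$, and exactly $\Theta_i$ to $\sum c_k\zeta_{j(k)}$.

In $\omega^r$, each of the $q_ip_j$ steps of client $j\in\mathcal A_i$ has coefficient $a_ib_j\le\min\{\rho,\alpha_1/n\}$. These coefficients sum to $\tau_r\le pq$, and $\sum c_k\zeta_{j(k)}=\sum_ia_iq_i\Theta_i$. ∎

**Lemma 2:** If $L\eta pq\le1/4$, then $\omega^r=x-\eta\tau_r(g+e)-\eta Z$, where

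$$\mathbb E_rZ=0,\qquad\|Z\|_{\rm rms}^2\le\sigma^2\min\{\rho\tau_r,V\},\qquad\|e\|_{\rm rms}\le\frac{G+4u_r}{3}.$$

*Proof:* Split $g_k=g+\zeta_{j(k)}+e_k+\varepsilon_k$, where $e_k=\nabla F_{j(k)}(y_k)-\nabla F_{j(k)}(x)$ is the drift and $\varepsilon_k$ is the sampling noise. The $\varepsilon_k$ are martingale differences, hence orthogonal, so $\|\sum c_k\varepsilon_k\|_{\rm rms}^2\le\sigma^2\sum c_k^2$.

Let $\delta=\max_k\|e_k\|_{\rm rms}$. Smoothness, Lemma 1 and the triangle inequality give

$$\delta\le L\max_k\|y_k-x\|_{\rm rms}\le L\eta\big[pq(G+\delta)+D_r+\sigma\sqrt V\big]\le\frac{G+\delta}4+u_r-B_r.\tag{4}$$

Hence $\delta+B_r\le(G+4u_r)/3$. Using the coefficients of $\omega^r$, take $Z=\sum c_k\varepsilon_k$ and $e=\tau_r^{-1}\sum c_k(e_k+\zeta_{j(k)})$. Then $\|e\|_{\rm rms}\le\delta+B_r$, and Lemma 1 gives the bound on $Z$. ∎

**Theorem 1:** Let Assumptions 1–3 hold and $L\eta pq\le1/4$. Then, with the convention $\tau_{R+1}=pq$,

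$$\mathbb E\sum_{r=0}^{R}\tau_{r+1}\|\nabla f(\omega^r)\|^2\le\frac{9\Delta}{5\eta}+\mathbb E\sum_{r=1}^R\tau_r\Big(\frac9{10}L\eta\rho\sigma^2+20u_r^2\Big).\tag{5}$$

*Proof:* Write $u=u_r$. Since $f$ is $L$-smooth,

$$f(y+v)\le f(y)+\langle\nabla f(y),v\rangle+\tfrac L2\|v\|^2.\tag{6}$$

Apply (6) to the step in Lemma 2. Using $\mathbb E_rZ=0$ and $L\eta\tau_r\le1/4$,

$$\frac{2\,[\mathbb E_rf(\omega^r)-f(x)]}{\eta\tau_r}\le-2\mathbb E_r\langle g,g+e\rangle+\tfrac14\|g+e\|_{\rm rms}^2+2L\eta\,\mathbb E_r\langle e,Z\rangle+L\eta\rho\sigma^2 .$$

Expand the square and apply Cauchy–Schwarz, noting that $L\eta\|Z\|_{\rm rms}\le u$. The first three terms on the right total at most

$$-\tfrac74G^2+\big(\tfrac32G+2u\big)\|e\|_{\rm rms}+\tfrac14\|e\|_{\rm rms}^2\le\frac{-11G^2+26Gu+28u^2}{9}\le\frac{-10G^2+197u^2}{9}.$$

Here we substituted $\|e\|_{\rm rms}\le(G+4u)/3$ and then used $26Gu\le G^2+169u^2$. Rearranging,

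$$\tau_rG^2\le\frac9{5\eta}\big[f(x)-\mathbb E_rf(\omega^r)\big]+\tau_r\Big(\frac9{10}L\eta\rho\sigma^2+20u^2\Big).\tag{7}$$

For the last iterate, (6) with $y=\omega^R$ and $v=-\nabla f(\omega^R)/L$ gives

$$pq\|\nabla f(\omega^R)\|^2\le2Lpq\,[f(\omega^R)-f^*]\le\frac9{5\eta}[f(\omega^R)-f^*].$$

Add this to the sum of (7) over $r=1,\dots,R$ and take expectations. The function values telescope to $\Delta$. ∎

Like (1), the next statement has no term for unequal losses.

**Theorem 2:** Let Assumptions 1–3 hold and let $F_j=f$ for all $j$.

(a) If $L\eta pq\le1/4$ and there are constants $\tau>0$ and $\kappa\ge1$ with $\tau\le\tau_r\le\kappa\tau$ for $r=1,\dots,R$, then

$$\mathcal G_R\le\frac{2\Delta}{\eta\tau R}+\kappa\left[\frac{L\eta\alpha_1\alpha_2}{Mn}+20L^2\eta^2\Big(p-1+\frac{\alpha_1pq}{n}\Big)\right]\sigma^2.\tag{8}$$

(b) If the configuration is uniform and $L\eta\,[N(p-1)+Mpq]\le1/200$, then (1) holds as printed, even without its last two terms.

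*Proof:* Here $u_r^2=L^2\eta^2\sigma^2V$, and the left side of (5) is at least $\tau R\,\mathcal G_R$. Dividing by $\tau R$ proves (a).

In (b), we have $\tau=pq$, $\kappa=1$ and $\rho=1/N$. The hypothesis reads $L\eta NV\le1/200$. It implies both $L\eta pq\le1/4$ and $20u_r^2\le L\eta\sigma^2/(10N)$. So (5) gives $\mathcal G_R\le2\Delta/(\eta pqR)+L\eta\sigma^2/N$. ∎

For a deterministic schedule that does not change between rounds, one can take $\kappa=1$, however much the nodes differ. For equal groups, $Mn=N$.

Part (a) also yields linear speedup. For identical losses, a uniform configuration, $R\ge16Npq$ and $\eta=L^{-1}\sqrt{N/(pqR)}$, it gives

$$\mathcal G_R\le\frac{2L\Delta+\sigma^2}{\sqrt{NpqR}}+\frac{20\sigma^2(M+N/q)}{R}.$$

## VI. Evaluation of the Bounds

This section shows why (1)–(2) must be changed. Nothing in Section V depends on it. All examples satisfy Assumptions 1–3 with $d=1$ and $L=1$. Other values of $L$ follow by rescaling.

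### A. Impact of the Learning Rate

**Proposition 1:** For every uniform configuration and every $\eta>0$, there is an instance with identical losses, $\sigma=0$, $\Delta\le1$ and $\mathcal G_2\ge1/2$.

*Proof:* Let $f'(y)=-\max\{0,1-|y-1|\}$ and $\omega^0=(1+\eta)^{-pq}$. The total decrease of $f$ over the real line is $1$, so $\Delta\le1$. On $[0,1]$, each step multiplies the model by $1+\eta$. Hence $\omega^1=1$ and $f'(\omega^1)^2=1$. ∎

Take $N=M=p=1$, $q=100$ and $\eta=1/20$. The left side of (2) is below $0.3$, yet (1) with $R=2$ would give $1/2\le1/5$. This disproves the printed theorem. More generally, a bound that equals $C\Delta/(\eta pqR)$ when $\sigma=0$ can hold for all instances and all $R$ only if $L\eta pq\le C$.

### B. Impact of Resource Heterogeneity

**Proposition 2:** Fix a deterministic schedule that does not change between rounds, so that $\tau_r=\tau$. For every $\eta>0$ and $R\ge1/(2\eta\tau)$, there is an instance with identical losses, $\sigma=0$ and $\mathcal G_R\ge\Delta/(4\eta\tau R)>0$.

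*Proof:* Let $f(y)=\mu y^2/2$ with $\mu=1/(2\eta\tau R)\le1$, and let $\omega^0=1$. Each step multiplies the model by $1-\eta\mu\in(0,1)$, so the query points of round $r$ lie in $[0,\omega^{r-1}]$. Lemma 1 gives $\omega^r\ge(1-\frac1{2R})\omega^{r-1}$, and so $\omega^r\ge1/2$ for $r\le R$. Therefore $\mathcal G_R\ge\mu^2/4=\Delta/(4\eta\tau R)$. ∎

Thus (1) fails at every learning rate once $\alpha_1\alpha_2pq>8\tau$. For example, take $M=q=1$, $N=100$ and equal weights. If one client makes $100$ steps and the others make one, then $p=100$ but $\tau=1.99$.

### C. Impact of Data Heterogeneity

**Proposition 3:** Consider the uniform configuration with $M=q=1$ and $N=p=2$, and let $0<\eta\le1/2$. There are losses with $\sigma=\Delta=0$ and $\lim_R\mathcal G_R\ge\eta^2/64$.

*Proof:* Let $F_1(y)=(y-1)^2/2$, $F_2(y)=(y+2)^2/4$ and $\omega^0=0$. Then $f'(y)=3y/4$, so $\Delta=0$. Two steps on each client, followed by averaging, give

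$$\omega^r=\big(1-\tfrac32\eta+\tfrac58\eta^2\big)\omega^{r-1}-\tfrac14\eta^2 .$$

Hence $\omega^r\to-2\eta/(12-5\eta)$, where $|f'|\ge\eta/8$. ∎

Here (2) holds and the right side of (1) is zero. A valid theorem must therefore restrict the losses or include a term such as $L\eta D_r$ in (3).

### D. Impact of Gradient Noise

The printed bound also fails when all three preceding difficulties are absent.

**Proposition 4:** Consider a uniform configuration with identical losses, $\omega^0=0$, independent additive $\mathcal N(0,\sigma^2)$ gradient noise, and $\eta pq\le1/17$. Let $W=p-1+(q-1)p/n$.

(a) If $f(y)=y^2/2$, then $\lim_R\mathcal G_R\ge\eta\sigma^2/(2N)$.

(b) If $f'(y)=(3y+|y|)/4$, then $\limsup_R\mathcal G_R\ge\eta^2\sigma^2W/2000$.

*Proof:* (a) Aggregation preserves the mean of the $N$ client models. Each parallel step multiplies that mean by $1-\eta$ and adds independent noise of variance $\eta^2\sigma^2/N$. Its second moment therefore tends to $\eta\sigma^2/((2-\eta)N)$.

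(b) Assume $W>0$, and put $h=\eta pq$ and $m=\eta\sigma\sqrt{2W/\pi}$. Fix a round with starting model $x$, and let $Z_k=\sum_lc_l\varepsilon_l$ be the noise in the expansion of $y_k$ from Lemma 1. After $s$ local rounds and $t$ further steps, $Z_k$ is a centered Gaussian of variance $\sigma^2v_k$, where $v_k=sp/n+t$. The numbers $v_k$ have maximum $W$ and average $W/2$. Hence the numbers $\eta\mathbb E|Z_k|=m\sqrt{v_k/W}$ are at most $m$ and average at least $m/2$.

Let $A=\max_k\mathbb E|y_k+\eta Z_k|$. Since $|f'(y)|\le|y|$, Lemma 1 gives $A\le\mathbb E|x|+h(A+m)$. As $h\le1/17$, we get $16A\le17\mathbb E|x|+m$. Since $f'$ is $1$-Lipschitz,

$$\mathbb Ef'(y_k)\ge\mathbb Ef'(-\eta Z_k)-A=\tfrac14\eta\mathbb E|Z_k|-A .$$

The difference $\mathbb E\omega^{r-1}-\mathbb E\omega^r$ is $h$ times the average of the left side over $k$. Thus

$$\mathbb E\omega^{r-1}-\mathbb E\omega^r\ge h\Big(\frac m8-A\Big)\ge\frac h{16}\big(m-17\mathbb E|\omega^{r-1}|\big).$$

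Set $S_R=\frac1R\sum_{r=0}^{R-1}\mathbb E|\omega^r|$. Summing over rounds gives $17S_R\ge m-16\mathbb E|\omega^R|/(hR)$. If $\mathbb E|\omega^R|\le m$ for infinitely many $R$, then $\limsup S_R\ge m/17$. Otherwise $\mathbb E|\omega^R|>m$ for all large $R$, and the same conclusion is immediate.

Finally, $|f'(y)|\ge|y|/2$, $\omega^0=0$ and Jensen's inequality give $\mathcal G_R\ge S_R^2/4$. Hence $\limsup\mathcal G_R\ge m^2/34^2\ge\eta^2\sigma^2W/2000$. ∎

In the setting of Proposition 4(b), take $\sigma>0$, $p\ge2$ and $M,q\ge8000$. Then (2) holds, $V\le2W$, and $pq/N+p/q\le W/4000$. So (1) can hold for all $R$ only if

$$\frac{\eta^2W}{2000}\le\frac\eta N+\frac{\eta^2W}{4000},$$

which forces $\eta NV\le8000$. This fails when $M$ grows with $\eta,p,q,n$ fixed. In this range, the condition of Theorem 2(b) is therefore necessary up to an absolute constant.

In a uniform configuration, $V=W+p/n\le3W$ whenever $pq\ge2$. If also $L\eta pq\le1/17$, Propositions 2 and 4 show that each of the three terms of (8), with $\tau=pq$ and $\kappa=1$, is attained up to an absolute constant for arbitrarily large $R$. We do not claim that the numerical constants are optimal, nor the dependence on $\kappa$, $\alpha_1$, $\alpha_2$ and $n$ in nonuniform configurations.

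## VII. Conclusion

The convergence theorem stated for FedAda is false as printed. Its learning rate condition is too weak, it overcounts the progress of heterogeneous nodes, it omits the effect of unequal losses, and it understates the drift caused by noise. For $L\eta pq\le1/4$, a corrected theorem for the same adaptive process follows from a count of coefficients, the single drift inequality (4), and one descent step per round. These findings do not concern the experiments in [3]. The objective that FedAda minimizes to select its frequencies is derived from (1), however, and would need to be rederived from a valid bound such as (5).
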